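# Overtaking values and overtaking equilibria in stochastic games with reachability and safety objectives

Claude

*Autonomous unpublished manuscript*

We study finite zero-sum stochastic games with simultaneous moves in which one player wants to reach a target state, the other wants to avoid it, and the horizon is long but unknown. Suppose that, from every state $s$, the minmax probability of missing the target on horizon $t$ lies between two positive multiples of $\rho(s)^t$, for some $\rho(s)>0$. We prove that there is a constant $c(s)>0$ such that each player can guarantee $c(s)\rho(s)^t$ with one strategy for all long horizons, up to any relative error and on average over the horizons. The hypothesis is also necessary. It holds when all transition probabilities are positive, and it holds almost surely for any prescribed transition supports that contain the target and another state. The result contains the Mertens–Neyman theorem.

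We then turn to exact overtaking equilibria. Generic games with positive transition probabilities have a pure subgame-perfect one, which can be taken stationary under perfect information. Without genericity, perfect information games have pure stationary pairs against which overtaking deviations gain only summable relative amounts, unless the target can be forced in bounded time.

*JEL classification:* C73.

## 1 Introduction

Two players jointly control a process with finitely many states and actions. Player 1 has a reachability objective and Player 2 has the opposite safety objective. On horizon $t$ they care about the *survival probability* $Q_t$, the probability that the target has not yet been reached. Player 1 wants it small and Player 2 wants it large. If $t$ is known, backward induction gives the value $q_t$. We ask what they can achieve when they only know that $t$ is large.

For a single decision maker, Ashkenazi-Golan, Flesch, Predtetchinski and Solan (2020), henceforth AFPS, proposed the overtaking criterion: one strategy overtakes another if it does strictly better on all sufficiently long horizons. They showed that a strategy that is not overtaken need not exist. They also showed that, generically, some pure stationary strategy overtakes all other stationary strategies. They left open whether non-stationary strategies can overtake it, and asked for the right notion, and its existence, in zero-sum games with perfect information.

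We address these questions and also allow simultaneous moves, which bring a new difficulty. A mixed action that secures the best exponential rate of $Q_t$ leaves the opponent indifferent, as far as the rate is concerned, between several actions. The opponent can use this freedom to change the constant in front of the exponential, and the overtaking criterion detects the change. Our main result is that the contest over this constant has a value.

**Our contribution.**

(I) We say that $(\rho,c)$ is the *overtaking value* if both players can guarantee, up to any $\varepsilon>0$, that the average of $\rho^{-t}Q_t$ over $t<T$ is $c$ for all large $T$.

(I.1) The overtaking value exists at every state if and only if $q_t$ has exact exponential order at every state. This is Theorem 1. In that case there are strategy pairs against which no deviation gains a fraction $\varepsilon$ on all long horizons.

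(I.2) The condition holds in all games with positive transition probabilities. It also holds in almost all games with prescribed supports, provided that each support contains the target and another state. This is Theorem 2.

(I.3) Example 1 shows that $c$ can differ from $\lim\rho^{-t}q_t$, that the averaging cannot be dropped, and that Markov strategies do not suffice.

(II) For the equilibrium notion suggested by AFPS, we obtain the following.

(II.1) Generic games with positive transition probabilities have a pure subgame-perfect strong overtaking equilibrium. Under perfect information it can be taken stationary. This is Theorem 3, whose one-player case answers the first question of AFPS. With simultaneous moves, stationary equilibria fail to exist on an open set of games.

(II.2) Consider any perfect information game, and an initial state from which Player 1 cannot force the target in bounded time. There is a pure stationary pair against which the relative gains of every overtaking deviation are summable over the horizons. This is Theorem 4.

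**Proof techniques.** For (I.1), we sort the states into layers by their exponential rate. Within a layer, each player adjusts a discount rate by means of a counter, as in Mertens and Neyman (1981). Our payoffs carry the unbounded weights $\rho^{-t}$, so we use a multiplicative potential and, for Player 2, a change of measure. Lower layers are replaced by lump-sum payoffs. Higher layers serve as a threat, which Player 2 carries out with small summable probabilities.

For (I.2), we show that the condition can fail only if two disjoint sets of states share an eigenvalue. Result (II.1) uses the Perron–Frobenius theorem, and finite punishments in the spirit of Rubinstein (1979). Result (II.2) applies the argument of Blackwell (1962) at the critical discount factor.

**Related literature.** The exponential rate of $Q_t$ is a risk-sensitive average payoff. Games with this payoff have been solved under ergodicity conditions (Bäuerle and Rieder (2017), Chen et al. (2025)) and under perfect information (Akian et al. (2019)). Bolte et al. (2015) prove the existence of growth rates for a large class of operators. These results concern the rate, and do not determine which constant the players can guarantee. For finer one-player results, see Rothblum (1975) and Zijm (1983).

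Averaging an overtaking comparison over the horizons goes back to Veinott (1966). The closest predecessor of Theorem 1 is due to Thuijsman and Vrieze (1998), for additive payoffs. They outline a proof that the total reward value exists when the average value is zero and both players have stationary average optimal strategies. We also use three ideas from nonlinear Perron–Frobenius theory: extending an operator to the boundary of the cone (Burbanks et al. (2003)), obtaining eigenvectors from bounded orbits (Gaubert and Gunawardena (2004)), and comparing eigenvalues after setting coordinates to $0$ or $\infty$ (Lins (2023)).

**Organization of the paper.** Section 2 sets up the model and Section 3 works out an example. Sections 4 and 5 treat the overtaking value, and Sections 6 and 7 treat overtaking equilibria. Section 8 discusses the limits of the results.

## 2 The model

### 2.1 Games with reachability and safety objectives

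**The game.** There is a finite set $S$ of states and a target $s^*\notin S$. In state $s\in S$, Players 1 and 2 simultaneously choose actions from nonempty finite sets $A(s)$ and $B(s)$. The next state is drawn from a distribution $p(\cdot|s,a,b)$ on $S\cup\{s^*\}$. Periods are numbered $0,1,2,\ldots$, and play stops at the first period $t^*$ at which the state is $s^*$.

The game has *perfect information* if, in each state, at least one player has a single action. It is *positive* if $p(z|s,a,b)>0$ for all $s,z\in S$ and all $a,b$.

**Strategies.** The players observe past states and actions. A strategy assigns a mixed action to each history. It is *Markov* if it depends only on the period and the current state, and *stationary* if it depends only on the current state. For an initial state $s$ and strategies $\sigma,\tau$, put
$$Q_t(\sigma,\tau)=\mathbb P_{s\sigma\tau}(t^*>t),\qquad W^r_T(\sigma,\tau)=\sum_{t<T}r^{-t}Q_t(\sigma,\tau)\quad(r>0).$$
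Let $q_t(s)$ and $U^r_T(s)$ be the values of the finite games with these payoffs. Player 1 is the minimizer.

**Overtaking equilibrium.** Against $\tau$, a strategy $\sigma'$ *overtakes* $\sigma$ if $Q_t(\sigma',\tau)<Q_t(\sigma,\tau)$ for all large $t$. It *weakly overtakes* $\sigma$ if the weak inequality holds for all large $t$ and is strict infinitely often. It *$\varepsilon$-overtakes* $\sigma$ if $Q_t(\sigma',\tau)<(1-\varepsilon)Q_t(\sigma,\tau)$ for all large $t$. For Player 2, reverse the inequalities and replace $1-\varepsilon$ by $1+\varepsilon$.

A pair is an *overtaking equilibrium* if neither player has an overtaking deviation. Excluding weakly overtaking deviations defines a *strong overtaking equilibrium*, and excluding $\varepsilon$-overtaking deviations defines an *$\varepsilon$-overtaking equilibrium*. An equilibrium is *subgame-perfect* if the same property holds after every history.

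**Overtaking value.** A pair $(\rho,c)\in(0,1]\times(0,\infty)$ is the *overtaking value* at $s$ if, for every $\varepsilon>0$, there are strategies $\sigma_\varepsilon,\tau_\varepsilon$ and a horizon $T_\varepsilon$ such that
$$\frac1T W^\rho_T(\sigma_\varepsilon,\tau)\le c+\varepsilon\quad\text{and}\quad\frac1T W^\rho_T(\sigma,\tau_\varepsilon)\ge c-\varepsilon$$
for all $\sigma,\tau$ and all $T\ge T_\varepsilon$. We call these strategies *$\varepsilon$-optimal*.

There is at most one such pair. Indeed, $\sigma_\varepsilon$ ensures $Q_t=O(t\rho^t)$, so it keeps $W_T^r$ bounded for every $r>\rho$. This determines $\rho$, and then $c$.

### 2.2 The Shapley operator

For $f\in[0,\infty]^S$, with the convention $0\cdot\infty=0$, define
$$\Phi(f)(s)=\min_{\xi\in\Delta(A(s))}\ \max_{b\in B(s)}\ \sum_{a}\sum_{z\in S}\xi(a)\,p(z|s,a,b)\,f(z).$$
The operator $\Phi$ is monotone and positively homogeneous. Backward induction gives
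$$q_0=1,\quad q_{t+1}=\Phi(q_t),\qquad U_0^r=0,\quad U^r_{T+1}=1+\Phi(U^r_T)/r.\tag{1}$$

For $H\subseteq S$, call $a\in A(s)$ *$H$-safe* if $p(H|s,a,b)=0$ for all $b$. Let $\Phi_H(f)(s)$ be the value when Player 1 is restricted to $H$-safe actions, and $\infty$ if there are none. Let $\kappa$ be the smallest positive transition probability divided by $\max_s|B(s)|$. A minimum over the empty set is $\infty$, and a maximum over it is $0$.

**Lemma 1.** *If $f$ is finite outside $H$ and $\delta\in(0,1)$, then*
$$\min\Big\{(1-\delta)\Phi_H(f)(s),\ \delta\kappa\min_H f\Big\}\le\Phi(f)(s)\le\Phi_H(f)(s).\tag{2}$$
*Consequently, $\Phi(f)=\Phi_H(f)$ for $H=\{f=\infty\}$, and $\Phi$ is continuous on $[0,\infty]^S$.*

*Proof.* The upper bound is clear. For the lower bound, let Player 2 mix an optimal action of the restricted game, with weight $1-\delta$, and the uniform mixed action, with weight $\delta$. A safe action of Player 1 then yields at least the first term, and any other action yields at least the second.

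If $f_n\to f$ and $H=\{f=\infty\}$, then $\Phi_H(f_n)\to\Phi_H(f)$ and $\min_Hf_n\to\infty$. Now apply (2) and let $\delta\downarrow0$. ∎

Let $u^r=\lim_T U^r_T\in[0,\infty]^S$, which is nonincreasing in $r$, and let
$$r^*(s)=\inf\{r>0:u^r(s)<\infty\}\le1.$$

**Lemma 2.** *(i) We have $u^r=1+\Phi(u^r)/r$. A stationary strategy of Player 1 that attains the minima in $\Phi(u^r)$ ensures $W^r_T\le u^r(s)$ for all $T$, from every $s$.*

*(ii) If $q_t(s)>0$ for all $t$, then $r^*(s)>0$, and $u^r(s)\to\infty$ as $r\downarrow r^*(s)$.*

*Proof.* Part (i) follows from (1), Lemma 1, and induction on $T$.

For (ii), the vectors $q_t$ are nonincreasing, so their support is eventually constant. Hence $\Phi(q_t)\ge\delta q_t$ for some $t$ and some $\delta>0$, and so $q_{t+n}\ge\delta^nq_t$. Since $u^r\ge r^{-n}q_n$ for all $n$, we get $r^*(s)\ge\delta$.

Put $r_0=r^*(s)$ and $\bar u=\lim_{r\downarrow r_0}u^r$, so that $\bar u=1+\Phi(\bar u)/r_0$. For $r$ slightly smaller than $r_0$,
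$$1+\Phi(2\bar u)/r=1+2(r_0/r)(\bar u-1)\le2\bar u.$$
By induction, $U^r_T\le2\bar u$ for all $T$. As $u^r(s)=\infty$, we obtain $\bar u(s)=\infty$. ∎

## 3 The overtaking value: An illustrative example

**Example 1.** Let $S=\{x,y\}$, with initial state $x$. In both states, both players have the actions $x$ and $y$. Put $h(x)=1$ and $h(y)=2$. Put $m(a,b)=\frac32$ if $a=b$, and $m(a,b)=\frac12$ otherwise. From state $s$, the play moves to the state $a$ named by Player 1 with probability
$$\frac{m(a,b)\,h(s)}{4\,h(a)},$$
and otherwise to the target. Thus
$$4^tQ_t=\mathbb E^\circ\Big[\frac1{h(s_t)}\prod_{k<t}m(a_k,b_k)\Big],\tag{3}$$
where $\mathbb E^\circ$ refers to the process in which always $s_{k+1}=a_k$. We have $\Phi(h)=h/4$, and the uniform mixed actions are the only optimal actions in $\Phi(h)$.

By (3), uniform play gives $4^tQ_t=\frac34$ for $t\ge1$. This is not an overtaking equilibrium. Player 1 obtains $\frac12$ by always playing $y$, and Player 2 obtains $\frac78$ by always playing $x$.

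**Claim 1.** *We have $4^tq_t(x)=\frac23$ for all $t\geq1$, whereas the overtaking value at $x$ is $(\frac14,\frac34)$.*

*Proof.* If $\frac13<f(x)/f(y)<3$, the value of the matrix $(m(a,b)f(a))_{a,b}$ is the harmonic mean of $f(x)$ and $f(y)$. Taking $f=1/h$ gives $q_1=\frac23\cdot\frac h4$, and the first assertion follows.

By the proof of Theorem 1 below, $c=\lim_{\lambda\downarrow0}v_\lambda(x)$, where $v_\lambda=\lambda+4(1-\lambda)\Phi(v_\lambda)$ and $v_\lambda$ is bounded away from $0$ and $\infty$. Here $4\Phi(v_\lambda)=V_\lambda h$ for a scalar $V_\lambda$. For small $\lambda$, this scalar is the harmonic mean of the two numbers $(1-\lambda)V_\lambda+\lambda/h(a)$. Hence $V_\lambda=(1-\lambda)V_\lambda+\frac34\lambda+O(\lambda^2)$, and $V_\lambda\to\frac34$. ∎

So Player 1 cannot guarantee a constant below $\frac34$ on all long horizons, while Player 2 cannot guarantee more than $\frac23$ on any single horizon. Without averaging, there would be no value.

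**Claim 2.** *No Markov strategy of Player 2 is $\varepsilon$-optimal for $\varepsilon<\frac14$.*

*Proof.* Against a Markov strategy, the two actions of Player 1 give expected multipliers $1\pm e_t(s)$, where $e_t(s)\in[0,\frac12]$. Put $e_t=\max_se_t(s)$ and $w_t=\mathbb E^\circ[\prod_{k<t}m(a_k,b_k)]$.

If $\sum e_t<\infty$, let Player 1 play uniformly before period $N$ and play $y$ from then on. For $t>N$ this gives $4^tQ_t\le\frac12\prod_{k\ge N}(1+e_k)$, which is close to $\frac12$ when $N$ is large.

If $\sum e_t=\infty$, let him always put probability $\frac34$ on the action with the smaller multiplier. For $t\geq 1$, each state then carries at least a quarter of the weight $w_t$. Hence $w_{t+1}\le(1-e_t/8)w_t$, and $4^tQ_t\le w_t\to0$. ∎

## 4 The overtaking value: Existence

**Theorem 1.** *For every game and every function $\rho:S\to(0,1]$, the following are equivalent.*

*(a) Every state $s$ has an overtaking value of the form $(\rho(s),c(s))$.*

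*(b) There is $C\geq1$ such that $C^{-1}\rho(s)^t\le q_t(s)\le C\rho(s)^t$ for all $s$ and $t$.*

*(c) For each $r$ in the range of $\rho$, the equation $\Phi(h)=rh$ has a solution that is zero on $\{\rho<r\}$, positive and finite on $\{\rho=r\}$, and infinite on $\{\rho>r\}$.*

We call a game *regular* if these conditions hold for some $\rho$.

**Corollary 1.** *A regular game has an $\varepsilon$-overtaking equilibrium at every state, for every $\varepsilon>0$. Any two $\delta$-optimal strategies form one, if $\delta$ is small enough.*

*Proof.* An $\varepsilon$-overtaking deviation from such a pair would give $c-\delta\le(1-\varepsilon)(c+\delta)$ or $c+\delta\ge(1+\varepsilon)(c-\delta)$. ∎

**Remark 1.** Theorem 1 contains the existence of the uniform value in finite stochastic games (Mertens and Neyman (1981)). By recording the last actions in the state and adding a constant, we may assume that the stage payoff of such a game is a positive function $g$ of the state. Let $\pi$ be its transition law. For small $r$, put $p(z|s,a,b)=r\,\pi(z|s,a,b)\,g(z)/g(s)$, and send the remaining probability to $s^*$. Then $r^{-t}Q_t=\mathbb E^\pi[g(s_t)]/g(s_0)$. So (b) holds, and (a) is the existence of the uniform value.

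Given $r$ in the range of $\rho$, write
$$L=\{\rho<r\},\qquad M=\{\rho=r\},\qquad H=\{\rho>r\}.$$
We call $M$ a *layer*, and say "safe" for $H$-safe. The proof of Theorem 1 has four steps.

- **Step 1:** Each of (a) and (b) implies (c).
- **Step 2:** Condition (c) implies (b), and implies that $u^r$ is finite on $L$.
- **Step 3:** Under (c), an auxiliary game on $M$ has a uniform value.
- **Step 4:** Both players can guarantee this value in the original game, which gives (a).

**Proof of Step 1.** Assume (a). On $M$ we have $U^r_T/T\to c$. From $z\in L$, Player 1 can ensure $Q_t=O(t\rho(z)^t)$, so $U^r_T(z)/T\to0$. From $z\in H$, Player 2 can make $W_T^{\rho(z)}$ grow at least linearly. Since $r^{-t}/\rho(z)^{-t}\to\infty$, it follows that $U^r_T(z)/T\to\infty$. Divide the recursion for $U_T^r$ by $T$ and use Lemma 1. The limit $h=\lim U^r_T/T$ is as required in (c).

Assume (b), and let $\overline f=\limsup r^{-t}q_t$ and $\underline f=\liminf r^{-t}q_t$. Both vectors are zero on $L$, positive and finite on $M$, and infinite on $H$. Hence $\overline f\le K\underline f$ for some $K$. Monotonicity and continuity give $r\overline f\le\Phi(\overline f)$ and $\Phi(\underline f)\le r\underline f$. So the iterates $(\Phi/r)^n(\overline f)$ increase and stay below $K\underline f$. Their limit is as required in (c).

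**Proof of Step 2.** Let $h$ be given by (c), and let $\xi_h$ be a stationary strategy that attains the minima in $\Phi(h)$. On $M$ it uses only safe actions. Using $\xi_h$ shows that
$$f\le Kh\ \text{ on }M\quad\Longrightarrow\quad\Phi(f)\le rKh+\max_Lf\ \text{ on }M.\tag{4}$$

We prove the upper bound in (b) by induction from the lowest layer. Put $K_t=\max_M q_t/(r^th)$. By (4),
$$K_{t+1}\le K_t+\frac{\max_Lq_t}{r^{t+1}\min_Mh}.$$
The last term is summable by the induction hypothesis, so $K_t$ is bounded.

We prove the lower bound by induction from the highest layer. Put $k_t=\min_Mq_t/(r^th)$ and $\delta_t=(t+2)^{-2}$. By (2),
$$k_{t+1}\ge\min\Big\{(1-\delta_t)k_t,\ \frac{\delta_t\kappa\min_Hq_t}{r^{t+1}\max_Mh}\Big\}.$$
The second term is bounded away from zero by the induction hypothesis, and $\prod(1-\delta_t)>0$. Hence $\inf k_t>0$.

Finally, we show by induction from the lowest layer that $u^{\hat r}$ is finite on $M$ for every $\hat r>r$. It is finite on $L$ by the induction hypothesis. So, for large $K$, we have $1+(rKh+\max_Lu^{\hat r})/\hat r\le Kh$ on $M$. By (1) and (4), $U_T^{\hat r}\le Kh$ on $M$ for all $T$. Applied to the layers below a given one, this shows that $u^r$ is finite on $L$.

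**Proof of Step 3.** The *layer game* starts at $s_0\in M$. Player 1 may use only safe actions, and play stops when it leaves $M$. Put
$$g(s,a,b)=1+\frac1r\sum_{z\in L}p(z|s,a,b)\,u^r(z),\qquad D_t=r^{-t}\,\mathbf 1\{s_0,\ldots,s_t\in M\}.$$
By Step 2, $1\le g<\infty$. The payoff on horizon $T$ is
$$\Gamma_T=\sum_{t<T}\mathbb E\big[D_t\,g(s_t,a_t,b_t)\big].$$
We find $c(s_0)>0$ that both players can guarantee for $\Gamma_T/T$, up to any error, for all large $T$ and uniformly over the opponent's strategies.

*The discounted equation.* For $\lambda\in(0,1)$, consider
$$v(s)=\operatorname{val}\Big[\lambda g(s,a,b)+\frac{1-\lambda}r\sum_{z\in M}p(z|s,a,b)\,v(z)\Big],\qquad s\in M,\tag{5}$$
where $a$ ranges over the safe actions. Choose $c_1,c_2>0$ with $c_1h(s)\le g(s,a,b)\le c_2h(s)$ on $M$. Since $\Phi_H(h)=rh$ on $M$, the right-hand side of (5) maps the box $[c_1h,c_2h]\subset\mathbb R^M$ into itself. By Brouwer's theorem, (5) has a solution in this box.

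As in Bewley and Kohlberg (1976), we now use real algebraic geometry. A semialgebraic correspondence with nonempty values has a semialgebraic selection. A bounded semialgebraic function of $\lambda$ is, for small $\lambda>0$, a convergent power series in $\lambda^{1/m}$ for some integer $m\geq1$ (see Neyman (2003)). Thus we can choose solutions $v_\lambda$ in the box, and $\alpha\in(0,1]$, such that, as $\lambda\downarrow0$,
$$v_\lambda(s)\to c(s)>0,\qquad\frac{d}{d\lambda}\log v_\lambda(s)=O(\lambda^{\alpha-1}).\tag{6}$$
Fix $C\ge1$ such that $C^{-1}\le g(s,a,b)/v_\lambda(s)\le C$ throughout.

*The strategies.* We treat both players at once, writing $\iota=-1$ for Player 1 and $\iota=1$ for Player 2. Fix $\varepsilon\in(0,1)$ and a large number $N$. Put
$$\lambda(n)=n^{-1-\alpha},\qquad\Lambda(n)=\int_n^\infty\lambda(x)\,dx=n^{-\alpha}/\alpha.$$
The player keeps a real counter $n_t$, with $n_0=N$. At period $t$ he plays an optimal mixed action of the matrix game (5) for $\lambda_t=\lambda(n_t)$ and $v_{\lambda_t}$.

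Let $\bar g_t$ be the expectation of $g$ under this mixed action, against the opponent's realized action. Put $R_t=\bar g_t/v_{\lambda_t}(s_t)$. The counter is updated by
$$n_{t+1}=n_t+\iota(R_t-1)+\varepsilon+d_t,\tag{7}$$
where $d_t\ge0$ is the least number that makes $n_{t+1}\ge N$. Note that $d_t\le C$ and $|n_{t+1}-n_t|\le C+1$. The counter is frozen once play stops.

*A multiplicative potential.* Fix a strategy of the opponent. Let $\mathcal G_t$ be generated by the history at period $t$ and the opponent's action at that period. Then $R_t$, $d_t$ and $n_{t+1}$ are $\mathcal G_t$-measurable. Define
$$X_t=D_t\,v_{\lambda_t}(s_t),\qquad Y_t=X_t\exp\big(-\iota\Lambda(n_t)\big),$$
both being zero once play has stopped. Then $\Gamma_T=\sum_{t<T}\mathbb E[X_tR_t]$. Define $\gamma_t$ by $\mathbb E[Y_{t+1}|\mathcal G_t]=\gamma_tY_t$, with $\gamma_t=1$ once play has stopped.

Optimality in (5) gives
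$$\iota\Big(\mathbb E\big[D_{t+1}v_{\lambda_t}(s_{t+1})\,\big|\,\mathcal G_t\big]-X_t\frac{1-\lambda_tR_t}{1-\lambda_t}\Big)\ge0.$$
As $N\to\infty$, the following estimates hold uniformly over histories:
$$\begin{aligned}
\log\frac{1-\lambda_tR_t}{1-\lambda_t}&=-\lambda_t(R_t-1)+o(\lambda_t),\\
\Lambda(n_t)-\Lambda(n_{t+1})&=\lambda_t(n_{t+1}-n_t)+o(\lambda_t),\\
\log v_{\lambda_{t+1}}(z)-\log v_{\lambda_t}(z)&=O(n_t^{-1-\alpha-\alpha^2})=o(\lambda_t).
\end{aligned}$$
The last estimate follows from (6). Together with (7), these yield $\iota\log\gamma_t\ge\lambda_t(\varepsilon+d_t)-o(\lambda_t)$ while play continues. (For Player 1, $\gamma_t=0$ is allowed.)

If $d_t>0$, then $n_t\le N+C$. So, with $\mu=\lambda(N+C)$, we have for large $N$
$$\iota\log\gamma_t\ge\mu d_t\qquad\text{while play continues.}\tag{8}$$
Fix such an $N$, large enough also that $\mu C\le1$ and $|Y_0-c(s_0)|\le\varepsilon$.

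*Player 1.* Here $X_t\le Y_t$, and $Y$ is a supermartingale by (8). By (7),
$$\Gamma_T\le(1+\varepsilon)TY_0+\sum_{t<T}\mathbb E[Y_td_t]-\sum_{t<T}\mathbb E[Y_t(n_{t+1}-n_t)].$$
By (8), $(1-\gamma_t)Y_t\ge\mu d_tY_t/2$, so the first sum is at most $2Y_0/\mu$. Since $n_{t+1}-N$ is nonnegative and $\mathcal G_t$-measurable,
$$\mathbb E[Y_t(n_{t+1}-N)]\ge\mathbb E[Y_{t+1}(n_{t+1}-N)].$$
By telescoping, the second sum is at least $\mathbb E[Y_T(n_T-N)]\ge0$. Therefore
$$\Gamma_T\le Y_0\big((1+\varepsilon)T+2/\mu\big).\tag{9}$$

*Player 2.* Here $X_t\ge Y_t$ and $\gamma_t\ge1$. The process $Z_t=Y_t/(Y_0\gamma_0\cdots\gamma_{t-1})$ is a nonnegative martingale with mean 1. Let $\widetilde{\mathbb E}$ be the expectation under the probability measure with density $Z_T$. Under this measure, play stays in $M$ through period $T$. With $\bar d_t=d_0+\cdots+d_{t-1}$, inequality (8) gives
$$\Gamma_T\ge Y_0\,\widetilde{\mathbb E}\Big[\sum_{t<T}\exp(\mu\bar d_t)R_t\Big].$$

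We bound the inner sum along each play. Let $J$ be the first $t<T$ with $\exp(\mu\bar d_t)\ge C$, and let $J=T$ if there is none. Each term with $t\ge J$ is at least 1. By (7) and $n_J\ge N$, the earlier terms add up to at least
$$\sum_{t<J}R_t\ge(1-\varepsilon)J-\bar d_J.$$
Moreover, $\bar d_J\le C+(\log C)/\mu$. Therefore
$$\Gamma_T\ge Y_0\big((1-\varepsilon)T-C-(\log C)/\mu\big).\tag{10}$$
As $\varepsilon$ is arbitrary, (9) and (10) complete Step 3.

**Proof of Step 4.** Let $s_0\in M$. Player 1 follows his strategy from Step 3 until the play leaves $M$, which it can do only to $L$ or to $s^*$. On entering $L$ he switches permanently to the strategy of Lemma 2(i). By the definition of $g$, this ensures $W^r_T\le\Gamma_T$, and (9) applies.

Player 2 must also deter unsafe actions. Choose $K$ with $U^r_K\ge(1-\varepsilon)u^r$ on $L$, and define the following strategies.

- The strategy $\tau^0$ follows Step 3 as long as the play is in $M$ and Player 1 has used only safe actions. On entering $L$, it switches to an optimal strategy for $W^r_K$. Elsewhere it is arbitrary.
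- For $k,n\ge0$, the strategy $\tau^{k,n}$ follows $\tau^0$ before period $k$ and plays uniformly at period $k$. It then plays optimally for survival during $n$ further periods.

Put $\pi_k=1/((k+1)(k+2))$. Player 2 privately selects $\tau^0$ with probability $1-\varepsilon$, and $\tau^{k,n}$ with probability $\varepsilon\pi_k\pi_n$. By Kuhn's theorem, this lottery is equivalent to a strategy $\tau$.

Fix a large $T$ and put $T'=T-\lceil\sqrt T\rceil$. It suffices to bound $W^r_T(\sigma,\tau)$ for pure $\sigma$. Let $\theta$ be the first period at which the play has not left $M$ and $\sigma$ prescribes an unsafe action. Put
$$m_k=r^{-k}\,\mathbb P_{\sigma\tau^0}(\theta=k),\qquad G=\sum_{t<T'}\mathbb E_{\sigma\tau^0}\big[D_t\,g(s_t,a_t,b_t)\,\mathbf 1\{t<\theta\}\big].$$

Let $\sigma'$ follow $\sigma$ before $\theta$, and follow $\xi_h$ from $\theta$ on. This is a strategy of the layer game. Under $\xi_h$, the process $D_th(s_t)$ is a supermartingale. So there is a constant $C_1$, depending only on the game, with
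$$\Gamma_{T'}(\sigma',\tau^0)\le G+C_1T\sum_{k<T'}m_k.\tag{11}$$

We show that $\tau$ recovers both terms on the right. First, once $T-T'\ge K$, the definitions of $g$ and $\tau^0$ give $W^r_T(\sigma,\tau^0)\ge(1-\varepsilon)G$.

If $H$ is empty, all $m_k$ vanish. Otherwise let $r'=\min_H\rho>r$. Take $k<T'$ and $n=T-k-2\ge\sqrt T-1$. Under $\tau^{k,n}$, conditionally on $\theta=k$, the next state is in $H$ with probability at least $\kappa$. By (b), there is a constant $C_2>0$ with
$$W^r_T(\sigma,\tau^{k,n})\ge r^{-(T-1)}Q_{T-1}(\sigma,\tau^{k,n})\ge C_2\,m_k\,(r'/r)^{\sqrt T-1}.$$
The strategy $\tau^{k,n}$ has weight at least $\varepsilon(T+1)^{-4}$. So it contributes at least $C_1Tm_k$ to $W^r_T(\sigma,\tau)$, for all $T$ beyond a bound that does not depend on $\sigma$ or $k$.

Adding the contributions and using (11), we obtain
$$W^r_T(\sigma,\tau)\ge(1-\varepsilon)^2\,\Gamma_{T'}(\sigma',\tau^0).$$
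Since $T'/T\to1$ and $\varepsilon$ is arbitrary, (10) shows that Player 2 can guarantee $c(s_0)$. This proves Theorem 1. ∎

## 5 The overtaking value: Generic games

**Theorem 2.** *(i) Every positive game is regular, with a constant function $\rho$.*

*(ii) Fix the states and actions, and a nonempty set $Z(s,a,b)\subseteq S$ for each $(s,a,b)$. Among the games in which each $p(\cdot|s,a,b)$ has support $Z(s,a,b)\cup\{s^*\}$, Lebesgue-almost every game is regular.*

*Proof.* In both cases $\Phi(1)\ge\kappa$, so Lemma 2(ii) applies at every state. We verify (c) for $\rho=r^*$.

Fix $r$ in the range of $r^*$, with the corresponding sets $L,M,H$, and take $r_n\downarrow r$. The vectors $u^{r_n}$ are bounded on $L$ and eventually infinite on $H$. On $M$ they are finite and tend to infinity. Pass to a subsequence along which all ratios $u^{r_n}(z)/u^{r_n}(s)$, for $s,z\in M$, converge in $[0,\infty]$. Call $s$ and $z$ equivalent if the limit is positive and finite.

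For $s\in M$, let $h^s=\lim u^{r_n}/u^{r_n}(s)$. Lemmas 1 and 2 give $\Phi(h^s)=rh^s$. The vector $h^s$ is zero on $L$ and infinite on $H$, and it is positive and finite exactly on the class of $s$. It therefore suffices to show that $M$ is a single class.

In a positive game, $u^{r_n}(s)\ge\kappa\,u^{r_n}(z)/r_n$ for all $s$ and $z$. So $M=S$ is a single class, which proves (i).

For (ii), call $r>0$ a *root* of a nonempty set $I\subseteq S$ if $\Phi(h)=rh$ on $I$ for some $h$ that is positive and finite on $I$ and takes values in $\{0,\infty\}$ elsewhere. Each class above has the root $r$. We show that, almost surely, disjoint sets have no common root.

Each $I$ has finitely many roots, because the values of $h$ outside $I$ determine $r$. Indeed, let $(h,r)$ and $(h',r')$ be two solutions that agree outside $I$. Scale $h'$ so that $h\le h'$, with equality at some state of $I$. Monotonicity gives $r\le r'$, and symmetry gives equality.

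The roots of $I$ depend only on the probabilities $p(z|s,a,b)$ with $s\in I$ and $z\in S$. Multiplying these probabilities by a factor $\beta$ multiplies the roots of $I$ by $\beta$, and leaves the roots of any disjoint set $I'$ unchanged. So $I$ and $I'$ share a root for only finitely many $\beta$. The set of games in which they share a root is semialgebraic, hence measurable. By Fubini's theorem in polar coordinates, it has measure zero. ∎

## 6 Overtaking equilibria: Generic games

Corollary 1 fails for $\varepsilon=0$: Example 2 of AFPS is a regular one-player game in which every strategy is overtaken. We now show that exact equilibria exist under their notion of genericity.

In a positive game, a stationary pair $(\xi,\eta)$ induces a positive matrix $P_{\xi\eta}$ on $S$. Call a positive game *generic* if distinct pure stationary pairs have distinct Perron roots. Almost every positive game is generic. Indeed, of two distinct pairs, one uses a row that the other does not, and its Perron root is strictly increasing in the entries of that row.

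**Theorem 3.** *Consider a generic positive game.*

*(i) Under perfect information, there is a pure stationary pair such that, at every initial state, each player's strategy overtakes every strategy that departs from it with positive probability.*

*(ii) With or without perfect information, there is a pure subgame-perfect strong overtaking equilibrium.*

*Proof of (i).* By Theorem 2, $\Phi(h)=\rho h$ for some positive finite $h$. Let $(\xi,\eta)$ be a pure stationary pair that attains the minima and maxima in this equation, and let $P=P_{\xi\eta}$. By Perron's theorem, $f_n=\rho^{-n}P^n1$ converges to a positive multiple of $h$. We normalize $h$ so that $f_n\to h$.

Fix a player. Write $p(z|s,a)$ for the transitions when he plays $a$ and the opponent follows the pair. Put
$$\Delta_n(s,a)=\frac1\rho\sum_{z\in S}p(z|s,a)f_n(z)-f_{n+1}(s),\qquad\Delta=\lim_n\Delta_n.$$
For the prescribed action, $\Delta_n=0$. For any other action, $\Delta\neq0$, since otherwise a second pure stationary pair would have the eigenvector $h$ and the root $\rho$. So, for these actions, $\Delta>0$ in the case of Player 1 and $\Delta<0$ in the case of Player 2.

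Consider a deviation, with expectation $\mathbb E'$ and survival probabilities $Q'_t$. Telescoping gives
$$\rho^{-t}(Q'_t-Q_t)=\sum_{k<t}\rho^{-k}\,\mathbb E'\big[\Delta_{t-k-1}(s_k,a_k);\,k<t^*\big],\tag{12}$$
$$\rho^{-t}\,\mathbb E'[h(s_t);\,t<t^*]-h(s_0)=\sum_{k<t}\rho^{-k}\,\mathbb E'\big[\Delta(s_k,a_k);\,k<t^*\big].\tag{13}$$
Let $\nu_k$ be $\rho^{-k}$ times the probability of departing from the prescribed action at period $k$. By assumption, $\sum\nu_k>0$.

If $\sum\nu_k<\infty$, then (12) converges by dominated convergence. Its limit is positive for Player 1 and negative for Player 2, so the deviation is overtaken.

If $\sum\nu_k=\infty$, then (13) would tend to $-\infty$ for Player 2, which is impossible. For Player 1 it tends to $+\infty$. Then $\rho^{-t}Q'_t\to\infty$, and again the deviation is overtaken. ∎

The idea for (ii) is to give each player an infinite set of horizons on which his strategy is an exact best reply.

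*Proof of (ii).* If one player never has a choice, part (i) applies. So assume that both have a choice somewhere.

Let $\rho_1$ be the smallest and $\rho_2$ the largest Perron root of a pure stationary pair. For each player $i$, fix a pure stationary strategy of the opponent that differs from the opponent's strategy in the pair with root $\rho_i$. Call it the *punishment* of $i$. Let $\hat\rho_i$ be the best root that $i$ can obtain against it with a pure stationary strategy. By genericity, $\hat\rho_1>\rho_1$ and $\hat\rho_2<\rho_2$.

Consider the one-player problem in which $i$ chooses both actions, and the one in which he faces his punishment. Both are positive games, so by Theorem 2 they have positive eigenvectors. By the Perron–Frobenius theorem, the eigenvalues are $\rho_i$ and $\hat\rho_i$. Hence their $n$-period values are within a fixed factor $C$ of $\rho_i^n$ and $\hat\rho_i^{\,n}$.

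*The construction.* Divide time into blocks $[T_k,T_{k+1})$, where $T_1=0$ and $T_{k+1}=T_k+(T_k+1)\ell_k$. Player 1 owns the odd blocks and Player 2 owns the even blocks. If $i$ owns block $k$, choose the integer $\ell_k$ so that
$$\ell_k\,\big|\log(\hat\rho_i/\rho_i)\big|>\log\big(C^4\kappa^{-T_k-1}\big).\tag{14}$$

Let $j\le T_k$ be the number of periods in blocks $k-2$ and $k-1$ at which $i$ did not play his prescribed action. During the first $j\ell_k$ periods of block $k$, the opponent plays the punishment of $i$. All other actions of both players in the block are pure and Markov. They are chosen by backward induction to optimize, for player $i$, the probability of survival until $T_{k+1}$. From any state, the probability of surviving the block is then within a factor $C^2$ of
$$\rho_i^{\,T_{k+1}-T_k}\,(\hat\rho_i/\rho_i)^{j\ell_k}.$$

*One-period deviations.* Let $i$ own block $k$, and evaluate play on horizon $T_{k+1}$. Consider a one-period deviation by $i$ at period $t<T_{k+1}$, after an arbitrary history.

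If $t\ge T_k$, the deviation changes no prescription before the horizon. By backward induction, it is not profitable.

If $t<T_k$, let $k'\le k$ be the first block of $i$ that starts after $t$. The deviation raises the count $j$ of this block by one, and leaves the Markov prescriptions of all other blocks unchanged. We compare survival with and without the deviation.

- The probability of surviving until $T_{k'}$ lies in $[\kappa^{T_{k'}},1]$ in both cases.
- The ratio of the probabilities of surviving block $k'$ is within a factor $C^4$ of $(\hat\rho_i/\rho_i)^{\ell_{k'}}$.
- After block $k'$ the prescriptions agree. By positivity, the remaining survival probabilities from any two states are within a factor $1/\kappa$ of each other.

By (14), the deviation is strictly worse for $i$.

*General deviations.* On a finite horizon, the loss from any deviation is the expected sum of the one-period losses along the play. So a strategy that departs from the prescription with positive probability in a subgame is strictly worse there on horizon $T_{k+1}$, for every sufficiently late block $k$ of the deviator. Hence it does not weakly overtake the prescribed strategy. ∎

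**Remark 2.** Stationarity cannot be required in (ii): positive games sufficiently close to Example 1 have no stationary overtaking equilibrium at $x$.

To see this, let $(\xi,\eta)$ be such an equilibrium, with Perron root $r$ and normalized Perron vector $h$. It must be a saddle point of the matrix games that define $\Phi(h)$. Otherwise, changing one row would move the Perron root in a player's favor. Thus $\Phi(h)=rh$, and in particular $r\ge\min_s\Phi(1)(s)$.

Now let such games converge to Example 1, where every $\Phi(f)$ with finite $f$ is a multiple of $(1,2)$. Then $h$ tends to a multiple of $(1,2)$, $r$ tends to $\frac14$, and $\xi,\eta$ tend to uniform play. Eventually $\xi$ is completely mixed, so always playing $y$ against $\eta$ also has root $r$. Both limiting matrices have rank one, so their leading spectral projections vary continuously. Hence $\lim_t r^{-t}Q_t$ tends to $\frac34$ under $\xi$, and to $\frac12$ under the deviation. This is a contradiction.

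## 7 Overtaking equilibria: Perfect information games

The last result needs neither genericity nor regularity. It shows that, under perfect information, the failure of existence found by AFPS concerns only summable relative gains.

**Theorem 4.** *Consider a perfect information game and a state $s$ with $q_t(s)>0$ for all $t$. There is a pure stationary pair, with survival probabilities $Q_t>0$ from $s$, that has the following property. If a unilateral deviation with survival probabilities $Q'_t$ weakly overtakes the prescribed strategy, then*
$$\sum_t\Big|\frac{Q'_t}{Q_t}-1\Big|<\infty.$$
*In particular, the pair is an $\varepsilon$-overtaking equilibrium at $s$ for every $\varepsilon>0$.*

*Proof.* We first show that, for every $r$, both players can guarantee $u^r$ for the payoff $W^r_\infty$ with pure stationary strategies. For Player 1 this is Lemma 2(i).

For Player 2, fix $K$ and iterate $f\mapsto\min\{K,1+\Phi(f)/r\}$ from $0$. Let $f^K$ be the limit, and let $\eta_K$ be a pure stationary strategy that attains the maxima in $\Phi(f^K)$. For every $\sigma$ and $T$,
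$$f^K(s)\le W^r_T(\sigma,\eta_K)+Kr^{-T}Q_T(\sigma,\eta_K).$$
The last term tends to zero whenever $W_\infty^r(\sigma,\eta_K)$ is finite. Hence $\eta_K$ guarantees $f^K(s)$. As $K\to\infty$ we have $f^K\uparrow u^r$, and one strategy occurs as $\eta_K$ for arbitrarily large $K$. This strategy guarantees $u^r(s)$.

Put $\rho=r^*(s)$, which is positive by Lemma 2(ii). There is a sequence $r_n\downarrow\rho$ along which a single pure stationary pair is optimal. For this pair, $\sum_tr_n^{-t}Q_t=u^{r_n}(s)\to\infty$. So its transition matrix, restricted to the states of $S$ reachable from $s$, has spectral radius at least $\rho$. A corresponding nonnegative eigenvector is positive at $s$. Hence $Q_t\ge\delta\rho^t$ for some $\delta>0$.

Let $e_t$ be the deviator's gain, that is, $Q_t-Q'_t$ for Player 1 and $Q'_t-Q_t$ for Player 2. There is $T$ with $e_t\ge0$ for $t\ge T$. Optimality gives $\sum_tr_n^{-t}e_t\le0$. By monotone convergence,
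$$\sum_{t\ge T}\rho^{-t}e_t\le\sum_{t<T}\rho^{-t}|e_t|<\infty.$$
Together with $Q_t\ge\delta\rho^t$, this proves the theorem. ∎

## 8 Concluding remarks

With simultaneous moves, even $\varepsilon$-overtaking equilibria require some hypothesis. Consider the hide-or-run game (see de Alfaro et al. (2007)). Player 1 hides or runs, and Player 2 waits or throws. The pair (hide, wait) repeats the state, (run, throw) leads to an absorbing non-target state, and the other two pairs lead to the target. Here $q_t=1/(t+1)$, so the game is not regular.

If a strategy pair has $\lim Q_t>0$, Player 1 can make the limit arbitrarily small. If $\lim Q_t=0$, Player 2 can make it positive, either by waiting forever or by throwing at the first period at which running has positive probability. So no $\varepsilon$-overtaking equilibrium exists for $\varepsilon<1$. We do not know which non-regular games with simultaneous moves have one.

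The two solution concepts serve different purposes. The equilibria of Theorem 3(ii) are exact, but they rely on the players taking turns in favoring each other, and they need not guarantee anything against other opponents. The overtaking value is unique, and its $\varepsilon$-optimal strategies protect against every opponent. It remains open how much memory these strategies need.
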